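# A Trichotomy for Implementing the Freshness Property of Register Pushdown Systems with Few Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Register pushdown systems (RPDS) model recursive programs that store data values and test them for equality. Under the freshness property, which requires every newly chosen value to be unused so far, an RPDS is known to be bisimulation equivalent to an ordinary pushdown system. This paper asks how many identifiers are needed to implement the property. A deterministic allocator gives each new value a permanent identifier, knowing only the past of the computation. It may reuse identifiers as long as no equality test detects the reuse. We show that, for every RPDS with the freshness property, the number of identifiers needed for $t$ steps is bounded, lies between $\log_2t-O(1)$ and a power of $\log t$, or is linear in $t$. Optimal identifiers therefore have $O(1)$, $\Theta(\log\log t)$ or $\Theta(\log t)$ bits. Which case holds is decidable in exponential space, and in the first case the least number of identifiers is computable. Arbitrarily high powers of $\log t$ are needed in the middle case, but this case does not occur when every step compares all the values it can access.

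## 1. Introduction

Pushdown systems (PDS) describe the control flow of recursive programs, and their reachability and game problems are decidable [2, 10]. Adding registers in the style of Kaminski and Francez [5] gives register pushdown systems (RPDS), which can store and compare values from an infinite domain. An RPDS has the *freshness property* if each value it generates differs from all values used before, as with object references or session numbers.

Takata, Senda and Seki [8] showed that an RPDS with this property is bisimulation equivalent to a PDS, and applied this to LTL model checking. Their PDS replaces data values by equivalence relations over registers. Two other results also remove the need for infinitely many values. Murawski, Ramsay and Tzevelekos [6] showed that $3k$ values suffice for reachability in pushdown automata with $k$ registers; these values are chosen with the whole run in view. Rot, Asăvoae, de Boer, Bonsangue and Lucanu [7] reuse object identities in recursive programs, and resolve clashes by renaming objects when a procedure returns.

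These methods serve analysis. An implementation of the operation `new` has less freedom: it must return an identifier at once, and cannot change it afterwards. A counter does this with $O(t)$ identifiers in $t$ steps. Since a PDS needs no data values at all, it is natural to ask whether the RPDS itself can run on a finite pool of identifiers, and how fast the pool must grow if it cannot. To our knowledge, this question has not been studied.

We write $N_{\mathcal P}(t)$ for the least number of identifiers with which a deterministic allocator keeps every equality test of $\mathcal P$ correct for $t$ steps. The allocator's own memory is not counted. For RPDS with the freshness property, we prove the following.

1. $N_{\mathcal P}(t)$ is bounded, is between $\log_2t-O(1)$ and $(\log t)^{O(1)}$, or is $\Theta(t)$. Growth rates such as $\log\log t$ and $\sqrt t$ are impossible.
2. The case is decidable. In the bounded case, an optimal allocator can be constructed.
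3. No fixed power of $\log t$ covers the middle case. The middle case is empty for systems that perform every comparison occurring in their guards.

The problem is a form of online graph colouring. The logarithmic lower bound adapts the classical doubling construction for forests [1, 4], and the examples with higher powers are in the spirit of Vishwanathan's lower bounds [9]. The main work is to show that two patterns in the stack account for all unbounded growth. For this we combine the construction of [8] with a left-to-right labelling of words, inspired by Colcombet's deterministic factorizations [3].

Sections 2 and 3 fix notation and the model. Section 4 defines the problem, states the theorems and treats the examples. Section 5 represents computations by words, Section 6 proves the trichotomy, and Section 7 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and fix an infinite set $D$ of data values. An *assignment* to $k\ge1$ registers is a map $\theta:[k]\to D$, also regarded as its set of values. A *cut* of a word $v$ is an integer in $\{0,\dots,|v|\}$, and $v[i,j]$ is the factor between cuts $i$ and $j$. Constants in asymptotic notation may depend on the system considered.

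### 2.1. Pushdown systems

A PDS has finitely many states and stack symbols. A rule reads the state and the top symbol, changes the state, and pops, pushes one symbol, or leaves the stack unchanged. We use three facts.

**(P1)** The configurations from which a given state is reachable are recognized by a nondeterministic finite automaton (NFA) computable in polynomial time [2].

**(P2)** If a state is reachable by a path that pops $n$ of the original stack symbols, then it is reachable in $O(n+1)$ steps. To see this, split the path at those pops. Each piece can be replaced by a shortest one with the same initial state, initial top symbol and outcome, and there are finitely many such combinations.

**(P3)** The winner of a safety game on a PDS is decidable, and a winning strategy implemented by a pushdown automaton can be constructed [10].

### 2.2. Equivalence relations over registers

Following [8], let $X_k=\{\mathtt x_1,\dots,\mathtt x_k,\mathtt x'_1,\dots,\mathtt x'_k,\mathtt x_{\mathtt{top}}\}$, and let $\Phi_k$ be the set of equivalence relations on $X_k$. A triple $(\theta,d,\theta')$ gives the symbols $\mathtt x_i$, $\mathtt x_{\mathtt{top}}$, $\mathtt x'_i$ the values $\theta(i)$, $d$, $\theta'(i)$. It *satisfies* $\phi\in\Phi_k$ if two symbols have the same value exactly when they are $\phi$-equivalent.

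## 3. Register pushdown systems and the freshness property

**Definition 1.** A *$k$-RPDS* $\mathcal P$ has finitely many states and finitely many rules
$$r=(p,\phi)\to(q,\mathit{com}),$$
where $p,q$ are states, $\phi\in\Phi_k$, and $\mathit{com}$ is $\mathtt{pop}$, $\mathtt{skip}$ or $\mathtt{push}(j)$ with $j\in[k]$. Each rule also has a *comparison set* $\mathrm{cmp}(r)\subseteq X_k\times X_k$.

An *instantaneous description* (ID) consists of a state, an assignment and a stack in $D^*$. If $(\theta,d,\theta')$ satisfies $\phi$, the rule $r$ gives a step
$$(p,\theta,du)\Rightarrow(q,\theta',u'),$$
where $u'$ is $u$, $du$ or $\theta'(j)du$ for the three commands, respectively. This step *generates* the values of $\theta'$ outside $\theta\cup\{d\}$. It *compares* the two values of each pair in $\mathrm{cmp}(r)$.

The comparison sets are our only addition to the rules of [8]. They do not affect which steps are possible, and record which tests are actually performed. We call $\mathcal P$ *full* if $\mathrm{cmp}(r)=X_k\times X_k$ for all $r$, which corresponds to evaluating every guard literally.

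We fix a starting ID $(p_0,\theta_0,d_0)$ with a single stack cell $d_0\in\theta_0$.

**Definition 2.** A *computation* is a finite sequence of steps from the starting ID, together with their rules, that has the *freshness property*: no generated value has occurred earlier in the sequence.

A computation is determined by its rule sequence, up to renaming generated values. A value that disappears from the ID never returns. The formalization in [8] checks freshness against assignments saved on the stack. It allows the same rule sequences, since in both versions a generated value is absent from the current ID.

A recursive program with assignments, `new`, equality tests and nondeterministic choice translates into an RPDS with constant slowdown. Return addresses and list delimiters are represented by initial values kept in spare registers. An instruction gives one rule for each equality pattern under which it runs, and the comparison set contains the pair it tests, if any.

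## 4. The allocation problem

**Definition 3.** An *allocator* gives each generated value an *identifier*. The identifier is a function of the rule sequence up to and including the generating step, and of the least register receiving the value.

The allocator is *$t$-safe* if no computation of length at most $t$ compares two distinct generated values with the same identifier. It is *safe* if it is $t$-safe for all $t$. We let $N_{\mathcal P}(t)$ be the least $N\ge1$ such that some $t$-safe allocator uses at most $N$ identifiers in total over the computations of length at most $t$.

Initial values keep identifiers of their own, which are not counted. For a program, safety means that every test keeps its outcome when identifiers replace values.

**Example 1.** A program generates and pushes values for a while, and then pops them all.

If it tests each value against the one below it, two identifiers suffice, chosen by the parity of the stack height.

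If it instead tests the last value against all the others, then $N_{\mathcal P}(t)=\Theta(t)$, because every value might be the last. In hindsight, two identifiers would still suffice for each single computation.

Our main result is the following.

**Theorem 1.** *For every RPDS $\mathcal P$ with the freshness property, exactly one of the following holds:*

1. *$N_{\mathcal P}(t)$ is bounded;*
2. *$\log_2t-O(1)\le N_{\mathcal P}(t)\le(\log t)^{O(1)}$;*
3. *$N_{\mathcal P}(t)=\Theta(t)$.*

*Case 2 does not occur if $\mathcal P$ is full. Which case holds is decidable in exponential space. In case 1, one can compute $\max_tN_{\mathcal P}(t)$ and a safe allocator with that many identifiers, implemented by a pushdown automaton.*

Example 1 realizes cases 1 and 3. The next theorem realizes case 2 and shows that its exponent must depend on $\mathcal P$.

**Theorem 2.** *For every $\ell\ge1$, there is an RPDS $\mathcal P_\ell$ with*
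$$\Omega\bigl((\log t/\log\log t)^\ell\bigr)\le N_{\mathcal P_\ell}(t)\le(1+\log_2t)^\ell .$$

*Proof.* The procedure $f_0$ returns a new value. For $i\ge1$, the procedure $f_i$ is as follows, where `*` is a nondeterministic choice and the local list `L` is kept on the stack.

```
L := empty
while (*) { a := f_i();  if (*) return a;  add a to L }
a := f_{i-1}()
for each b popped from L: test a = b
return a
```

An early return discards `L` without testing its members against `a`. The system $\mathcal P_\ell$ runs $f_\ell$.

*Upper bound.* Identifiers are vectors of $\ell$ nonnegative integers. When a call $F$ of $f_i$ leaves its while loop, let $\mu(F)$ be the least nonnegative integer that is not the $i$-th coordinate of a member of its list. Every value generated during its call of $f_{i-1}$ gets $i$-th coordinate $\mu(F)$. This defines each coordinate of each value exactly once, and the allocator is safe.

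If $\mu(F)=n$, distinct recursive calls made by $F$ contain calls of $f_i$ with $\mu=0,\dots,n-1$. By induction, $F$ contains at least $2^n$ calls, counting itself. Hence every coordinate is at most $\log_2t$.

*Lower bound.* Fix $n\ge2$ and a $t$-safe allocator, with $t$ large enough for the computation described below. A call *avoids* a set $C$ if it returns a value whose identifier is outside $C$. We show by induction on $i$, and then on $|C|$, that a call of $f_i$ can be made to avoid any $C$ with $|C|<n^i$. For $i=0$, the set is empty.

For $i\ge1$, let $L$ be the set of identifiers on the list. We maintain $L\subseteq C$. While $|C\setminus L|\ge n^{i-1}$, make a recursive call avoiding $L$. Return its result if the identifier is outside $C$, and add it to the list otherwise. After the loop, make the call of $f_{i-1}$ avoid $C\setminus L$. Its result is tested against the list, so by safety it also avoids $L$.

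Each recursive call of $f_i$ receives a set smaller than $C$ by at least $n^{i-1}$. Calls of $f_i$ are therefore nested at most $n$ deep, and each makes at most $n^\ell$ calls. The whole computation has at most $n^{cn}$ steps, for a constant $c$ depending on $\ell$. The set of all identifiers cannot be avoided, so $N_{\mathcal P_\ell}(t)\ge n^\ell$ whenever $t\ge n^{cn}$. ∎

## 5. Summaries of computations

From now on we fix a $k$-RPDS $\mathcal P$.

### 5.1. Summaries and sites

The *head* of an ID $(p,\theta,du)$ is $(p,\theta,d)$. The *equality type* of a tuple of heads records their states and all equalities between their values.

Consider a computation whose final stack has cells $0,\dots,n$, numbered from the bottom. Let $t_i$ be the step that pushed the present cell $i$, with $t_0=0$. Let $H_i$ be the head just after step $t_i$, and let $H$ be the final head. The top value of $H_i$ is also in one of its registers. *Segment $i$* consists of steps $t_{i-1}+1,\dots,t_i$.

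While cell $i$ remains on the stack, no lower cell is read. Freshness therefore gives:

**(F)** A value that existed by time $t_i$ and occurs in a later head, while cell $i$ is still on the stack, occurs in $H_i$.

The *summary* of the computation is $\sigma_1\cdots\sigma_n$, where $\sigma_i$ is the equality type of $(H_{i-1},H_i)$. A computation is *at $x$* if it has summary $x$ and is empty or ends with a push.

Suppose that the next step uses rule $r$ and generates a value $b$, whose least register is $j$. The *site* of $b$ is the word $\sigma_1\cdots\sigma_n\omega$. Its *final letter* $\omega$ consists of $r$, $j$ and the equality type of $(H_n,H)$. The letters $\sigma_i$ are called *ordinary*, and $\Sigma$ is the finite alphabet of letters of both kinds. A *continuation* for $b$ is an extension of the computation that begins with this generating step.

Part (a) of the next lemma is the construction of [8], with slightly more information in each stack symbol.

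**Lemma 3.**

*(a) One can construct in exponential time a PDS $\mathcal P'$, with rules labelled by those of $\mathcal P$, that admits exactly the rule sequences of computations. As long as the stack of $\mathcal P$ is nonempty, the state of $\mathcal P'$ is the equality type of $(H_n,H)$, and its stack holds the summary above a bottom symbol.*

*(b) Let a computation be at $x$. If $xy$ is a proper prefix of a site, the computation extends to one at $xy$. If $xy$ is a site, it extends to one whose last step generates a value with that site. The extension has $O(|y|)$ steps and does not pop cell $|x|$, except possibly in that last generating step.*

*Proof.* (a) The equality type of $H$ determines which rules apply. A rule determines which registers copy values of $H$, and which receive fresh values and with what equalities. This gives the update for $\mathtt{skip}$ and $\mathtt{push}$.

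When cell $n\ge1$ is popped, the new top is that of $H_{n-1}$. By (F), a register value occurs in $H_{n-1}$ only if it occurs in $H_n$. The popped letter $\sigma_n$ therefore supplies all missing equalities. Popping cell $0$ ends the computation.

(b) For each ordinary letter occurring in a site, fix a segment that produces it. Its rule sequence can be executed from any ID whose head has the same equality type as the segment's initial head, and it produces the same letter. The same holds for final letters, using the steps after $t_n$. Adjacent letters of a site agree on the type of their common head, so these fixed sequences can be concatenated. ∎

### 5.2. Conflicts and returns

Two relations describe the possible future of a new value: the older values it can be compared with, and the stack levels it can be returned to.

**Definition 4.** Let $x,z,w\in\Sigma^*$ and $j\in[k]$, and let $\sigma$ be an ordinary letter.

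- $\mathrm{Conf}(x,j,z)$ holds if $xz$ is the site of a value $b$, the word $z$ begins with an ordinary letter, the value $a$ in register $j$ of $H_{|x|+1}$ was generated in segment $|x|+1$, and some continuation for $b$ compares $a$ with $b$.
- $\mathrm{Ret}(x,\sigma,j,w)$ holds if $w$ is nonempty, $xw$ is the site of a value $b$, and some continuation for $b$ ends at $x\sigma$ with $b$ in register $j$, without ever popping cell $|x|$.

**Lemma 4.** *These conditions do not depend on the computation chosen for the site. When they hold, the continuation can be chosen of length $O(|xz|)$ for $\mathrm{Conf}$ and $O(|w|)$ for $\mathrm{Ret}$. Moreover, there is a morphism $h$ from $\Sigma^*$ to a finite monoid such that:*

*(a) $h(v)$ determines whether $v$ is empty and, if it is not, its first letter;*

*(b) $\mathrm{Conf}$ and $\mathrm{Ret}$ depend on their word arguments only through their images under $h$.*

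*The monoid elements have exponential size. Images of letters, products and the two relations can be computed on them in exponential time.*

*Proof.* Extend $\mathcal P'$ by marking, in each state and stack symbol, the positions that hold $a$ or $b$. Marks are copied along with values. The first rule is prescribed by the final letter of the site and introduces the mark for $b$. All other generated values are unmarked.

Consider $\mathrm{Conf}$. By (F), the value $a$ was generated in segment $|x|+1$ exactly when it is absent from $H_{|x|}$, and the first letter of $z$ shows whether this is so. In that case $a$ occurs in no earlier head. Again by (F), its positions in each of $H_{|x|+2},\dots,H_n,H$ are determined by its positions in the preceding head and the next letter. A finite transducer thus computes the marked configuration from $(x,j,z)$. We let the PDS enter a target state when it compares $a$ with $b$.

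For $\mathrm{Ret}$, we flag the stack symbol of cell $|x|$ and forbid popping it. The PDS enters the target state when it pushes $\sigma$ directly onto that symbol with $b$ in register $j$.

Both conditions are now reachability conditions on configurations determined by their arguments. This proves independence of the computation, and (P2) gives the length bounds.

By the proof of Lemma 3(b), being a site is a condition on the first and last letters, on single letters and on adjacent letters. It is computable by reachability in $\mathcal P'$. Together with (P1), this gives in exponential time an NFA for the words $x\,\#_j\,z$ satisfying $\mathrm{Conf}$, and an NFA for the words $x\,\#_{\sigma,j}\,w$ satisfying $\mathrm{Ret}$. Let $h(v)$ consist of the Boolean transition matrices of $v$ in these NFAs and the first letter of $v$, if any. ∎

## 6. Proof of the trichotomy

### 6.1. Two patterns

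**Definition 5.** A *clique pattern* consists of an ordinary letter $\sigma$, a register $j$ and words $x,y,w$ such that $y$ begins with $\sigma$ and
$$h(xy)=h(x),\qquad h(yyw)=h(yw),$$
$$\mathrm{Conf}(x,j,yw),\qquad \mathrm{Ret}(x,\sigma,j,w).$$

A *tree pattern* consists of an ordinary letter $\sigma$, a register $j$ and words $x,g,e,z$ such that $e$ begins with $\sigma$ and
$$h(xg)=h(xe)=h(x),\qquad h(gg)=h(ge)=h(g),\qquad h(ez)=h(z),$$
$$\mathrm{Conf}(x,j,z),\qquad \mathrm{Ret}(x,\sigma,j,gz).$$

In a clique pattern, a new value conflicts with a whole list and can then join that list. In a tree pattern, $g$ opens a recursive call and $e$ is a list entry. A new value conflicts with the current list and can then join the list of any enclosing call.

We shall show that case 3 of Theorem 1 holds if there is a clique pattern, case 2 if there is a tree pattern but no clique pattern, and case 1 if there is neither.

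### 6.2. Lower bounds

**Proposition 5.** *If there is a clique pattern, then $N_{\mathcal P}(t)=\Omega(t)$.*

*Proof.* Start with a computation at $x$. For $i=0,\dots,n-1$, extend the computation at $xy^i$ as follows.

1. Generate a value $b_i$ with site $xy^iw$.
2. Use $\mathrm{Ret}(xy^i,\sigma,j,w)$ to arrive at $xy^i\sigma$ with $b_i$ in register $j$.
3. Extend the computation to one at $xy^{i+1}$.

By Lemmas 3 and 4, this is possible and takes $O(n)$ steps in total.

For $i<i'$, the relation $\mathrm{Conf}(xy^i,j,y^{i'-i}w)$ holds. So some continuation for $b_{i'}$, of length $O(n)$, compares it with $b_i$. The identifiers are chosen before the continuation is known. Hence, for a suitable constant $c$, every $cn$-safe allocator gives $b_0,\dots,b_{n-1}$ distinct identifiers. ∎

**Proposition 6.** *If there is a tree pattern, then $N_{\mathcal P}(t)\ge\log_2t-O(1)$. If in addition $\mathcal P$ is full, then $N_{\mathcal P}(t)=\Omega(t)$.*

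*Proof.* For all $X\in x\{g,e\}^*$, $W\in\{g,e\}^*$ and $i\ge0$, the equations of the pattern give
$$\mathrm{Conf}(X,j,e^iz)\qquad\text{and}\qquad\mathrm{Ret}(X,\sigma,j,gWz).\tag{1}$$
In particular, every $Xz$ is a site, so Lemma 3(b) provides the extensions used below.

Fix a $t$-safe allocator, with $t$ large enough for the computations that follow. For a finite set $C$ of identifiers, we define a procedure $\mathrm{Avoid}(C)$ by induction on $|C|$. It starts with a computation at some $X\in x\{g,e\}^*$ and does not pop cell $|X|$. Its last step generates a value with a site of the form $XWz$ and an identifier outside $C$.

The procedure maintains a set $L\subseteq C$, initially empty, and a computation at $Xe^{|L|}$. The first letter of each of these $|L|$ copies of $e$ corresponds to a head, and $L$ is the set of identifiers of the values in register $j$ of those heads. The procedure repeats the following.

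- If $L=C$, generate a value with site $Xe^{|L|}z$ and stop. By (1) and safety, its identifier is outside $C$.
- Otherwise, extend to $Xe^{|L|}g$ and run $\mathrm{Avoid}(L)$. This generates a value $b$ with a site $Xe^{|L|}gWz$ and an identifier outside $L$. If the identifier is outside $C$, stop. If it is in $C$, use (1) to arrive at $Xe^{|L|}\sigma$ with $b$ in register $j$, extend to $Xe^{|L|+1}$, and add the identifier to $L$.

The recursive calls have arguments of distinct sizes below $|C|$, so there are at most $2^{|C|}$ invocations in total. Each accounts for $O(1)$ appended letters. A return costs a constant number of steps per letter it removes, and each letter is removed at most once. Thus the computation has length $O(2^{|C|})$, and so does every continuation used to invoke safety.

The set of all identifiers cannot be avoided. Hence $t=O(2^{N_{\mathcal P}(t)})$, which proves the first claim.

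Now let $\mathcal P$ be full, and put $X_i=xge^i$. Start at $X_0$. For $i=0,\dots,n-1$, generate $b_i$ with site $X_igz$, return to $X_i\sigma$ with $b_i$ in register $j$, and extend to $X_{i+1}$.

When the computation is at $X_i$, each of $b_0,\dots,b_{i-1}$ can still be compared with a later value, by (1). All of them therefore occur in the ID, and all but at most $k$ occur in stack cells. These cells lie above cell $|x|$.

When $b_i$ is generated, $\mathrm{Ret}(x,\sigma,j,ge^igz)$ gives a continuation of length $O(n)$ that pops all these cells and retains $b_i$. After each such pop, $b_i$ is in a register, since the remaining cells are older than $b_i$. By fullness, the step compares $b_i$ with the popped value.

So $b_i$ shares its identifier with at most $k$ of the earlier values $b_0,\dots,b_{i-1}$. At least $n/(k+1)$ identifiers are thus needed for $O(n)$ steps. ∎

### 6.3. A labelling of words

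Let $c$ be any map from $\Sigma^*$ to a finite set. The *profile* of a cut $i$ of $v$, with respect to $c$, is
$$\bigl(c(v[0,i]),\;h(v[i,|v|])\bigr).$$
A cut is a *leader* of $v$ if no smaller cut has the same profile.

**Lemma 7.** *There is a map $c^+$ from $\Sigma^*$ to a finite set such that $c^+(u)=c^+(v)$ implies the following for every profile $m$.*

*(a) The profile $m$ occurs in $u$ if and only if it occurs in $v$. The same holds for occurring at least twice.*

*(b) If $u$ and $v$ have a common prefix of length $s$, and their leaders with profile $m$ are both at most $s$, then these leaders are equal.*

*Proof.* Two cuts with the same profile in $x$ have the same profile in $xy$. Hence a leader $i\le|x|$ of $xy$ is also a leader of $x$.

Let $T$ be the number of possible profiles, so that every word has at most $T$ leaders. By induction on $|v|$, choose $\mathrm{lab}(v)\in[T+1]$ different from $\mathrm{lab}(v[0,i])$ for every leader $i<|v|$ of $v$. Call $\mathrm{lab}(v[0,i])$ the label of cut $i$. If $i<i'$ are leaders of $v$, then $i$ is a leader of $v[0,i']$. Distinct leaders of a word therefore have distinct labels.

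Let $c^+(v)$ record, for each profile, whether it occurs zero times, once or more often, and the label of its leader if there is one. Part (a) is immediate. In (b), both cuts are leaders of the common prefix and have the same label, so they coincide. ∎

We apply the lemma twice. First take $c=h$ and put $\kappa=h^+$.

**Lemma 8.** *If $\kappa(u)=\kappa(v)$, then $h(u)=h(v)$. If $\kappa(x)=\kappa(xy)$, then $h(y)$ is idempotent.*

*Proof.* The image of a word is the product of the two components of any of its profiles. This gives the first claim.

For the second, the profile $(h(x),h(y))$ occurs in $xy$ at cut $|x|$. By Lemma 7, it has the same leader $i$ in $x$ and in $xy$. Put $y'=x[i,|x|]$. The profile of $i$ in $x$ gives $h(y')=h(y)$, and its profile in $xy$ gives $h(y'y)=h(y)$. Thus $h(y)^2=h(y)$. ∎

From now on, profiles and leaders are taken with respect to $c=\kappa$. We write $T$ for the number of these profiles and put $\lambda=\kappa^+$. The next lemma links the labelling to the two patterns.

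**Lemma 9.** *Let $v=Xz$ and $u=Xw$, where $z$ begins with $\sigma$. Assume that*
$$\mathrm{Conf}(X,j,z),\qquad\mathrm{Ret}(X,\sigma,j,w),\qquad\lambda(u)=\lambda(v),$$
*and that $s=|X|$ is not a leader of $v$. Let $m$ be the profile of $s$ in $v$, and let $s_1$ be the leader of $u$ with profile $m$.*

*(a) If $s_1\le s$, there is a clique pattern.*

*(b) If $s_1>s$, there is a tree pattern.*

*Proof.* We have $m=(\kappa(X),h(z))$. Let $s_0<s$ be the leader of $v$ with this profile. The leader $s_1$ exists by Lemma 7(a).

(a) Lemma 7(b) gives $s_1=s_0$. Write $X=xy$ with $|x|=s_0$, so that $y$ is nonempty. The cut $s_0$ has profile $m$ in both words. Using Lemma 8, we obtain
$$h(x)=h(xy),\qquad h(yz)=h(z)=h(yw).$$
It follows that $y$ begins with $\sigma$ and that $h(yyw)=h(yz)=h(yw)$. Lemma 4(b) gives $\mathrm{Conf}(x,j,yw)$ and $\mathrm{Ret}(x,\sigma,j,w)$.

(b) The profile $m$ occurs at least twice in $v$, so it also occurs in $u$ at some cut $s_2>s_1$. Put
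$$g=u[s,s_2],\qquad e=u[s_1,s_2],\qquad z'=u[s_2,|u|].$$
The prefixes of $u$ of lengths $s$, $s_1$ and $s_2$ have the same image under $\kappa$. By Lemma 8, the elements $h(g)$ and $h(e)$ are idempotent, and $h(Xg)=h(Xe)=h(X)$. Since $g$ ends with $e$, we also have $h(ge)=h(g)$.

The profiles of $s_1$ and $s_2$ give $h(ez')=h(z')=h(z)$. Hence $e$ begins with $\sigma$, and $\mathrm{Conf}(X,j,z')$ holds. Finally, $w=gz'$, so $\mathrm{Ret}(X,\sigma,j,gz')$ holds. The words $X,g,e,z'$ form a tree pattern. ∎

### 6.4. Construction of allocators

**Proposition 10.** *If there is no clique pattern, some safe allocator uses $O((1+\log_2t)^T)$ identifiers on computations of length at most $t$. If there is also no tree pattern, some safe allocator uses finitely many identifiers.*

*Proof.* Order the generated values of a computation by their generating step, and then by their least register. A *rival* of $b$ is an earlier generated value that some continuation for $b$ compares with $b$. The rivals are determined when $b$ is generated. An allocator is safe if it distinguishes every value from its rivals.

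We give each value a *signature*. Its identifier is then the pair $(\text{signature},i)$, where $i$ is the least positive integer not used by a rival with the same signature. This allocator is safe. It remains to choose few signatures in such a way that $i$ stays bounded.

Let $b$ be generated at step $\tau$ with site $v=\sigma_1\cdots\sigma_n\omega$. Let $t_0,\dots,t_n$ be the push times of the cells present just before that step. If there is no tree pattern, the signature of $b$ is $\lambda(v)$. Otherwise, it also contains, for each leader $i\le n$ of $v$, the *rank*
$$\lfloor\log_2(\tau-t_i)\rfloor,$$
indexed by the profile of $i$. There are finitely many signatures in the first case, and $O((1+\log_2t)^T)$ within $t$ steps in the second.

We now count the rivals of $b$ with the same signature. A rival generated after step $t_n$ is in a register just before or just after step $\tau$. There are at most $2k$ such rivals.

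Every other rival $a$ is generated in some segment $s+1$ with $0\le s<n$. It occurs in the ID at time $t_{s+1}$ and is younger than cells $0,\dots,s$. So it is in some register $j$ of $H_{s+1}$. In particular, each segment contributes at most $k$ rivals.

Write $v=Xz$ with $|X|=s$. The site of $a$ has the form $u=Xw$. Since $a$ is a rival, $\mathrm{Conf}(X,j,z)$ holds. The steps from the generation of $a$ to time $t_{s+1}$ witness $\mathrm{Ret}(X,\sigma_{s+1},j,w)$.

At most $T$ of the cuts $s$ are leaders of $v$. Suppose that $s$ is not a leader and that $a$ has the same signature as $b$. Then Lemma 9 applies. If there is neither pattern, this is a contradiction, and the count is complete.

Otherwise, let $m$ be the profile of $s$ in $v$, and let $s_0$ and $s_1$ be its leaders in $v$ and $u$. As there is no clique pattern,
$$s_0<s<s_1.$$
Also $s_1<|u|$, because the second component of $m$ is the image of a nonempty word.

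Let $\tau'$ be the step generating $a$, and let $t'$ be the push time of cell $s_1$ just before that step. Then $t_s<t'<\tau'\le t_{s+1}$. The ranks of $a$ and $b$ for $m$ are equal, so
$$t_{s+1}-t_s\;>\;\tau'-t'\;>\;\tfrac12(\tau-t_{s_0}).$$
Segment $s+1$ thus occupies more than half of the steps $t_{s_0}+1,\dots,\tau$. Segments are disjoint, so at most one $s$ has this property for each profile $m$.

In both cases, at most $2T$ segments contribute rivals with the signature of $b$. There are therefore at most $2k(T+1)$ such rivals, and the second component of an identifier never exceeds $2k(T+1)+1$. ∎

### 6.5. Decidability and complexity

*Proof of Theorem 1.* A counter gives $N_{\mathcal P}(t)\le kt$. If there is a clique pattern, Proposition 5 therefore gives case 3. If there is a tree pattern but no clique pattern, Propositions 6 and 10 give case 2. If there is neither, Proposition 10 gives case 1. For a full RPDS, a tree pattern forces linear growth by Proposition 6, which excludes case 2.

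The existence of a pattern depends only on $\sigma$, $j$ and at most four elements in the image of $h$. Each element can be obtained by guessing a word letter by letter and storing only its current image. By Lemma 4 and Savitch's theorem, the existence of each kind of pattern is decidable in exponential space.

For the last claim, fix $N$. In the states and stack symbols of $\mathcal P'$, annotate each position with an identifier in $[N]$, or with a special symbol for initial values. Consider the game in which an opponent chooses an applicable rule $r$ and the allocator chooses identifiers for the generated values. The allocator loses if a pair in $\mathrm{cmp}(r)$ is inequivalent under the guard of $r$ but carries the same identifier in $[N]$.

This is a safety game on a PDS, and its winning strategies are the safe allocators with identifiers in $[N]$. The game is finitely branching. So if the opponent wins, it wins within some fixed number $t$ of steps, and then $N_{\mathcal P}(t)>N$.

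In case 1, we solve the game by (P3) for $N=1,2,\dots$ until the allocator wins. The first such $N$ is $\max_tN_{\mathcal P}(t)$, and (P3) provides the pushdown implementation. ∎

## 7. Conclusion

With a deterministic allocator and permanent identifiers, implementing the freshness property of an RPDS for $t$ steps takes identifiers of $O(1)$, $\Theta(\log\log t)$ or $\Theta(\log t)$ bits. Two decidable patterns determine which case applies, and the middle case arises only when some accessible values are left uncompared.

Two questions remain open. We have not determined the exact growth of $N_{\mathcal P}$ within the middle case, for example whether it is always $(\log t)^{\ell+o(1)}$ for a computable integer $\ell$. We also have no lower bound matching the exponential-space classification algorithm.
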